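# The Message Complexity of Deterministic Leader Election on Every Topology in the Asynchronous KT₁ LOCAL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant factor, how many messages are needed to elect a leader on each network topology. Protocols are deterministic and asynchronous, there are no failures, every process starts spontaneously and knows its neighbors' identifiers, and neither identifiers nor messages are bounded in size. The answer is a graph parameter: choose a node, add up over all radii $r$ the largest number of disjoint balls that look like the ball of radius $r$ around it, and minimize over the choice. More generally, for any family of topologies, every election protocol is matched up to a constant factor, on all members of the family at once, by a protocol of one fixed form. As a consequence, a single protocol that knows nothing about the topology sends $O(n\log(D+1))$ messages on graphs with $n$ nodes and diameter $D$. It sends $O(n)$ messages on square grids, hypercubes and expanders, and is optimal on every vertex-transitive graph.

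## 1 Introduction

A process can save a message whenever it knows that the job will get done without it. Halpern and Moses (2004) showed how to express such reasoning in a knowledge-based program, using counterfactual tests of the form "the goal would be reached even if I sent nothing". Their example was the transmission of one bit, and they suggested message-efficient leader election in different topologies as the next application.

Halpern and Petride (2006) took up the suggestion. They gave a counterfactual program of which several classical ring protocols are essentially implementations. These include the protocol of Chang and Roberts (1979), which can send quadratically many messages, and that of Peterson (1982), which sends $O(n\log n)$. Avoiding messages that are individually unnecessary thus leaves two questions open. How many messages does a given topology require? And what does a process have to find out in order to stop early enough? We answer both, up to a constant factor.

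To see what is involved, consider a ring of $n$ processes with distinct identifiers. Election takes $\Theta(n\log n)$ messages, even if $n$ is known (Burns 1980; Frederickson and Lynch 1987). Now attach one leaf to the ring, and suppose that the new topology is common knowledge. The leaf can simply announce itself, and everyone else knows that there is no need to compete. The cost drops to $O(n)$.

Next attach many leaves, in an irregular but commonly known pattern. We can still agree in advance on one position in the graph, which we call the *landmark*. But now a process must look around to learn whether it is the landmark, and looking around costs messages. If many places resemble the landmark out to a large distance, then many processes must keep looking. This suggests the following informal program for a contender:

> **if** $K$(the landmark is not near me) **or** $K$(another contender will cover my neighborhood)
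> **then** stop **else** look farther.

Let $N_r$ be the largest number of disjoint balls of radius $r$ that look like the ball around the landmark. We might hope that about $N_r$ contenders survive to distance $r$, so that the total cost is about
$$\Phi=N_0+N_1+\cdots+N_D,$$
where $D$ is the diameter. The same idea makes sense if the processes know only that the topology belongs to a family $\mathcal N$. We then choose a landmark in each member of $\mathcal N$, and count the balls that look like the ball around any of them.

We show that this hope is justified, and that no other strategy does better. Our model is deterministic and asynchronous, without failures. All processes start spontaneously and know their neighbors' identifiers, and identifiers and messages may be arbitrarily large. In this model, for every family $\mathcal N$:

- for every choice of landmarks, some protocol sends $O(\Phi)$ messages on each member of $\mathcal N$;
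- for every protocol, there is a choice of landmarks such that the protocol sends $\Omega(\Phi)$ messages in the worst case on each member of $\mathcal N$.

The constants are absolute. Taking $\mathcal N$ to consist of one graph gives the message complexity of that graph. Taking it to consist of all graphs gives a protocol that sends $O(n\log(D+1))$ messages, and only $O(n)$ if balls of radius $r$ grow at least like $r^{1+\varepsilon}$. If processes do not know their neighbors, or do not all start spontaneously, the upper bounds increase by twice the number $m$ of edges. The characterization therefore remains tight in that setting when $m=O(n)$, for example for planar graphs and graphs of bounded degree.

Earlier bounds are of two kinds. The general ones are tight in the worst case over topologies. Gallager, Humblet, and Spira (1983) use $O(m+n\log n)$ messages, and the method of Korach, Kutten, and Moran (1990) gives $O(n\log n)$ in our model. To our knowledge these were the best deterministic bounds for arbitrary graphs; see Kutten et al. (2021) for a survey. We stress that the former protocol uses short messages, while ours does not. The other bounds concern particular topologies, each with its own protocol, such as the linear bounds for square tori of Peterson (1985) and Mans (1997); see Santoro (2007).

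Gilbert, Robinson, and Sourav (2018) relate the cost of election to mixing time, but for randomized synchronous protocols. Optimality on every topology has been studied for round complexity by Haeupler, Wajc, and Zuzic (2021). In anonymous networks, local views govern whether election is possible (Angluin 1980; Yamashita and Kameda 1996). Our result shows that when identifiers are present, unlabeled balls govern what it costs.

There is a difficulty in each direction. For the upper bound, a contender must inspect a whole ball while paying, on average, only for its radius. It must also never abandon the true landmark in favor of a rival that later turns out to be near a mere look-alike. For the lower bound, it is easy to make a protocol expensive at one scale, by copying the surroundings of a long chain of messages to many places. The problem is to do this at all scales at once, since copying at one scale disturbs the others.

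Section 2 describes the model and defines $\Phi$. Section 3 proves the two bounds and applies them to particular topologies. Section 4 discusses what remains open.

## 2 Electing a leader in a family of networks

A *topology* is a finite connected simple undirected graph $G$ with at least two nodes. We write $n$, $m$ and $D$ for its number of nodes, number of edges and diameter, and $d(u,v)$ for distance. The *ball* $B(u,r)$ is the subgraph induced by the nodes at distance at most $r$ from $u$. Two balls, possibly in different topologies, are *alike* if there is an isomorphism between them that maps center to center. If $d(u,x)+r\le R$, then such an isomorphism between $B(u,R)$ and $B(u',R)$ maps $B(x,r)$ onto the ball of radius $r$ around the image of $x$.

There is a process at each node, with an *identifier* in $\mathbb N$ and an input bit. Identifiers are distinct. A process initially knows its identifier, its bit and the identifiers of its neighbors. It eventually takes an initial step, and after that it takes one step for each message it receives. In a step it may change its state, send finitely many messages to neighbors, and produce an irrevocable output. A *protocol* determines these actions from the local state and from the message received and its sender. Messages may have any length, and each is delivered after an arbitrary finite delay. This is known as the asynchronous KT₁ LOCAL model. Our results hold whether or not links are FIFO.

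As in Halpern and Petride (2006), we represent what is commonly known about the network by a family. Here this is a set $\mathcal N$ of topologies, taken up to isomorphism. A protocol $P$ *solves election for* $\mathcal N$ if, in every run on every $G\in\mathcal N$, there is a process whose identifier and bit are output by all processes. Let $M_P(G)$ be the supremum of the number of messages sent on $G$, over all identifiers, bits and schedules.

One could ask only that a unique process declare itself the leader. This changes the optimal cost by at most $2(n-1)$, since the leader can inform everyone by a depth-first traversal that carries the list of visited identifiers.

A *landmark function* $\lambda$ for $\mathcal N$ selects a node $\lambda(H)$ of each $H\in\mathcal N$. A node $u$ of $G$ is an *$r$-candidate* if $B(u,r)$ and $B(\lambda(H),r)$ are alike for some $H\in\mathcal N$. Let $N_r^\lambda(G)$ be the largest number of $r$-candidates in $G$ whose balls of radius $r$ are pairwise disjoint, and define
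$$\Phi_\lambda(G)=\sum_{r=0}^{D}N_r^\lambda(G).$$
We write $N_r$ when $\lambda$ and $G$ are clear. Note that $N_0=n$ and that $N_r$ is nonincreasing in $r$.

**Example 2.1** If $G$ is a ring, every node is an $r$-candidate for every $r$, and $\Phi_\lambda(G)=\Theta(n\log n)$. Suppose instead that $G$ is a ring with one leaf, $\mathcal N=\{G\}$, and $\lambda(G)$ is the leaf. Then $N_r=1$ for $r\ge1$, so $\Phi_\lambda(G)=n+D$. If we add all plain rings to $\mathcal N$, then every node at distance more than $r$ from the leaf is an $r$-candidate, whatever $\lambda$ is. The value is again $\Theta(n\log n)$. ∎

Throughout, $s_j=16^j$ for $j\ge0$, and $s_{-1}=0$. We make no attempt to optimize constants.

## 3 Landmarks and Message Complexity

In this section we construct a protocol from a landmark function, and a landmark function from a protocol. We then draw the consequences.

### 3.1 From landmarks to protocols

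Fix $\mathcal N$ and $\lambda$. The protocol $P_\lambda$ uses several familiar devices. It merges fragments by levels, as in Gallager, Humblet, and Spira (1983), and its contenders are tokens, as in Korach, Kutten, and Moran (1990). Their range grows geometrically, as in Hirschberg and Sinclair (1980). They explore on a tether, an idea taken from Duncan, Kobourov, and Kumar (2006). Conflicts are settled by a form of the wait–die rule of Rosenkrantz, Stearns, and Lewis (1978). Choices left open below are made by any fixed rule.

**Fragments.** A *boundary node* of a set $X$ is a node of $X$ with a neighbor outside $X$. A *route* for $X$ is a nonempty cyclic sequence of nodes of $X$ in which consecutive entries are equal or adjacent and every boundary node appears. We write $|R|$ for the number of entries of a route $R$.

A *fragment of level $j$* is a set $X$ of nodes, together with a *home* in $X$ and a route $R(X)$, such that any two nodes of $X$ are joined inside $X$ by a path with at most $s_j$ nodes. Its *scale* is $s(X)=s_j$. The home stores the fragment, a lock for it, and the identifiers, bits and neighbor lists of its nodes.

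At all times the *current* fragments partition the network. Initially they are the singletons, of level 0, each with a route of one entry. A fragment of level $j+1$ is created as a union of current fragments of level at most $j$, which then cease to be current. Each of these later receives a *pointer*. The pointer names the new fragment, gives its level, and gives a shortest path inside it from the old home to the new one.

**Tokens.** A *token* is a piece of state that travels through the network, at a cost of one message per edge. It has a level $j$, a scale $s=s_j$ and a home $c$. Tokens are ranked by level, with ties broken by the identifier of the home. Each process creates a token of level 0 in its initial step. A token makes one or more *attempts* and then, unless it wins, *retires*. On retiring it may create a *successor*, which is a token of level $j+1$ with the same home. Thus no two tokens have the same rank.

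**Acquiring a fragment.** To *acquire* at a node $v$, a token of level $j$ starts with the level-0 fragment $X=\{v\}$. At the home of $X$, it applies the first of the following rules that fits.

1. If $X$ has a pointer to a fragment of level greater than $j$, the attempt ends with outcome **yield**.
2. If $X$ has any other pointer, the token follows it and continues with the fragment pointed to.
3. If $X$ is unlocked, the token locks it, copies its data, and retraces its path to $v$. It now *holds* $X$.
4. If $X$ is locked by a token of lower rank, the token waits. When the lock is released, all tokens waiting there apply these rules again, one after another.
5. If $X$ is locked by a token of higher rank, the token leaves a *note* at the lock, and the attempt ends with outcome **defer**. The note records the token's rank and its walk during this attempt.

**Exploring.** An attempt begins by acquiring at $c$. Let $U$ be the union of the fragments that the token holds, and let $S$ be the sum of their scales. The token maintains a route $W$ for $U$, whose entries are marked *open* or *closed*. Initially $W$ is the route of the first fragment, with all entries open.

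Each step between consecutive entries of $W$ has a *toll*. The toll is 0 if the two nodes lie in the same held fragment. Otherwise it is the scale of whichever of their two fragments was acquired later.

To *sweep* from an entry of $W$ in a given direction, the token repeats the following two actions until the tolls paid in this sweep total at least $s$.

- *Handle the present entry.* If it is closed, do nothing. If it is open, close it. If moreover its node $u$ has a neighbor $v\notin U$, go to $v$, acquire a fragment $Y$ there, and return to $u$. Then insert into $W$, directly after the present entry in the direction of travel, the entries of $R(Y)$ starting from $v$, followed by $v$ and then $u$. All the new entries are open. (The node $v$ appears in $R(Y)$ because it is a boundary node of $Y$.)
- *Move to the next entry*, paying the toll.

The main loop of the attempt runs as long as some open entry has its node within distance $2s$ of $c$ inside $U$. The token chooses such an entry, goes to it, sweeps forward, goes back to it, and sweeps backward. It reaches the entry each time by a shortest path inside $U$.

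Two conditions interrupt the attempt. They are checked, in this order, after the first acquisition and each time an entry has been handled.

- If $U$ has no boundary node, the outcome is **win**.
- If $S\ge32s$, or $W$ has $48s$ consecutive closed entries, the outcome is **compress**.

If the main loop ends without interruption, then $U$ contains $B(c,2s)$, as we show below. The token can therefore test whether some node within distance $s$ of $c$ is an $s$-candidate. If so, the outcome is **confirm**, and otherwise it is **refute**.

**Ending an attempt.** A token that wins knows the whole network. It keeps its locks forever and sends the identifier and bit of $c$ along a spanning tree, and every process outputs them.

With any other outcome, the token retraces its walk to $c$. If the outcome is compress or confirm, it now *commits*: it creates a fragment of level $j+1$ with node set $U$, home $c$ and route $W$. If $W$ has $48s$ consecutive closed entries, it first replaces one such block by a shortest path inside $U$ between the two ends of the block.

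Whether or not it commits, the token then travels out and back along its walk once more. On the way it releases its locks and collects the notes left at them. If it has committed, it installs each pointer as it releases the corresponding lock.

After the outcome defer, the token waits at home for a reply to its note. If the reply is *retry*, it makes a new attempt. If the reply is *dismissed*, it retires. After yield, compress, confirm or refute, it retires at once.

**Retiring.** The *dependents* of a token are the tokens whose notes it has collected, in all of its attempts. A retiring token creates a successor if it has committed, or if the scales of its dependents total at least $32s$. It replies *dismissed* to all its dependents if it creates a successor, and *retry* otherwise. The replies to the notes collected in one attempt travel together along the walk of that attempt. From the place where its note was left, each reply follows the dependent's walk backward to the dependent's home.

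The three ways of getting a successor are paid for differently. Confirmations are counted by $\Phi_\lambda$. Compressions reduce the total scale and route length of the current fragments. A token with many dependents saves more by dismissing them than its successor costs.

### 3.2 Analysis of the protocol

Fix a run of $P_\lambda$ on some $G\in\mathcal N$. A fragment ceases to be current only when the token holding it commits. It then stays locked until it gets its pointer, and is never locked again. Hence the fragments held by an exploring token are current, and so disjoint. They have level at most that of the token. A token never meets its own lock, since it acquires only at nodes outside $U$.

**Lemma 3.1** *In an attempt by a token with scale $s$ and home $c$:*

*(a) $W$ is a route for $U$, every boundary node of $U$ has an open entry, and $|W|+2=\sum(|R(X)|+2)$, where the sum is over the held fragments;*

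*(b) every node of $U$ is at distance less than $5s$ from $c$ inside $U$;*

*(c) if the main loop ends without interruption, then $U$ contains $B(c,2s)$;*

*(d) the walk of the token, up to the time the outcome is determined, has length $O(s)$.*

*In particular, a commit creates a legitimate fragment of scale $16s$.*

**Proof** By induction along the run, we may assume that all fragments created earlier are legitimate.

For (a), acquiring $Y$ adds $|R(Y)|+2$ open entries, which include all boundary nodes of $Y$. When an entry for $u$ is closed, either $u$ is not a boundary node of $U$, and never will be, or a new open entry for $u$ is inserted.

Before going on, note the effect of an insertion on the steps of $W$. The step that used to leave the present entry now leaves the new copy of $u$, and has the same toll. Two steps of toll $s(Y)$ are added, joining $Y$ to the fragment containing $u$. All other new steps have toll 0. It follows that:

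(i) the tolls of $W$ total at most $2S$;

(ii) the pairs of held fragments joined by a step form a tree, in which each fragment but the first is attached to one acquired earlier;

(iii) once an entry has been handled, the tolls of its two steps never change, and nothing is inserted between two entries that have already been handled.

For (b), the claim is clear for the first fragment. The fragments visited in a sweep form a subtree of the tree in (ii), and the scale of each of them, except the earliest acquired, is paid as a toll. (If the attempt is interrupted just after an acquisition, we count the step into the new fragment as well.) A sweep pays less than $2s$, so these scales total less than $3s$. Every node of these fragments is therefore at distance less than $3s$, inside $U$, from the start of the sweep. The start is within $2s$ of $c$ inside $U$.

For (c), suppose that a path of length at most $2s$ from $c$ leaves $U$. The node just before it first does so is a boundary node within distance $2s$ of $c$ inside $U$. By (a), the loop would not have ended.

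For (d), note that $S<33s$ throughout. Levels increase along pointers, so reaching the home of $Y$ from $v$ takes fewer than $2s(Y)$ moves. Successful acquisitions thus take at most $6S$ moves in all, and a failed one takes at most $2s+1$.

A sweep leaves consecutive closed entries behind it. It cannot go all the way around $W$, since then all entries would be closed and, by (a), the token would have won. So it makes at most $48s$ moves. By (b), each iteration of the main loop therefore takes $O(s)$ moves, apart from acquisitions.

It remains to bound the number of iterations. Let $p$ and $p'$ be entries chosen in two iterations, with $p$ chosen first. After the iteration for $p$, there is in each direction from $p$ a block of closed entries whose outgoing steps, in that direction, have tolls totaling at least $s$. The entry $p'$ is open at a later time, so by (iii) it lies outside both blocks. Again by (iii), both arcs of the final $W$ between $p$ and $p'$ have toll at least $s$. If there are $k\ge2$ iterations, the chosen entries thus cut $W$ into $k$ arcs of toll at least $s$ each. By (i), $k<66$.

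Finally, by (b), any two nodes of $U$ are joined inside $U$ by a path with at most $10s$ nodes. Replacing a block of closed entries by a path removes no open entry, so the result is still a route. ∎

**Lemma 3.2** *The run contains $O(\Phi_\lambda(G))$ messages.*

**Proof** Consider any finite prefix of the run. Let $A$ be the total scale of the tokens created in it. Let $A_1$ and $A_2$ be the total scales of the fragments created after the outcomes compress and confirm, respectively.

We first bound $A_2$. The fragments containing a given node have strictly increasing levels, so fragments of the same level are disjoint. A fragment created on confirmation by a token of level $j$ contains the ball of radius $s_j$ around an $s_j$-candidate, by Lemma 3.1(c). It is not the whole network, so $s_j\le D$. Hence
$$A_2\le\sum_{j:\,s_j\le D}16s_jN_{s_j}\le32\sum_{j:\,s_j\le D}\ \sum_{s_{j-1}<r\le s_j}N_r\le32\,\Phi_\lambda(G).$$

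To bound $A_1$, let $\Psi$ be the sum of $|R(X)|+2+s(X)$ over the current fragments. Initially $\Psi=4n$. By Lemma 3.1(a), a commit by a token of scale $s$ changes $\Psi$ by $16s-S-\delta$, where $\delta\ge0$ is the number of entries saved by shortening $W$. For a confirmation, this change is at most $16s$. For a compression, either $S\ge32s$ or $\delta\ge48s-10s$, so the change is at most $-16s$. Since $\Psi\ge0$, we get
$$A_1\le4n+A_2.$$

The tokens of level 0 contribute at most $n$ to $A$. Successors of tokens that commit contribute at most $A_1+A_2$. Any other successor has at most half the total scale of the dependents dismissed at its creation. A token that defers to $H$ makes no further attempt until $H$ retires, and makes none at all if $H$ dismisses it. So each token is dismissed at most once, and these successors contribute at most $A/2$. Therefore
$$A\le2(n+A_1+A_2)\le10n+4A_2=O(\Phi_\lambda(G)).$$

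Each attempt other than a token's first is caused by a reply *retry*. A token of scale $s$ sends such replies only when it retires, and only to tokens of total scale less than $32s$. So the scales of all attempts total at most $33A$.

The walk of an attempt is traversed at most six times: four times by the token, once by the replies it sends, and once by the reply it receives. By Lemma 3.1(d), this accounts for $O(A)$ messages. A winner holds all current fragments forever, so there is at most one winner. Its announcement takes $n-1$ messages. ∎

**Lemma 3.3** *Exactly one token wins.*

**Proof** We have just seen that at most one does. Suppose that none does. The preceding proof bounds the number of attempts and of messages. So the run reaches a state in which every process has started, no message is in transit, and no token can act. A token that has not retired is then either waiting at a lock, or waiting at home for a reply and holding no locks.

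If some token is waiting at a lock, take one of lowest rank. The holder of that lock has lower rank and must itself be waiting at a lock, a contradiction. If some token is waiting for a reply, take one of highest rank. It left its note with a token of higher rank, which must have retired and therefore replied, again a contradiction. So all tokens have retired.

Call a token a *guard* if the distance from its home to $\lambda(G)$ is at most its scale. The level-0 token of $\lambda(G)$ is a guard. Let $T$ be a guard of the highest level $j$, with home $c$. Then $T$ has no successor, so it did not commit. Its last outcome was not refute, since $\lambda(G)$ is an $s_j$-candidate. So, while acquiring at some node $v$, it either yielded, or deferred and was then dismissed. By Lemma 3.1(b), $d(c,v)\le5s_j$.

In both cases, $v$ belongs to a fragment that was held by a token $H$ of some level $k\ge j$ that has a successor. If $T$ yielded, $H$ is the creator of the fragment pointed to. If $T$ deferred, $H$ is the token that dismissed it. By Lemma 3.1(b), the home of $H$ is within $5s_k$ of $v$. Its distance from $\lambda(G)$ is thus at most $s_j+5s_j+5s_k\le s_{k+1}$. So the successor of $H$ is a guard of level greater than $j$, a contradiction. ∎

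Together, these lemmas give the upper bound.

**Theorem 3.4** *There is an absolute constant $C$ such that, in the model of Section 2, for every family $\mathcal N$ and landmark function $\lambda$, the protocol $P_\lambda$ solves election for $\mathcal N$, and $M_{P_\lambda}(G)\le C\,\Phi_\lambda(G)$ for all $G\in\mathcal N$.*

### 3.3 From protocols to landmarks

Now fix an arbitrary protocol $P$ that solves election for $\mathcal N$. A *labeling* of a topology is an assignment of distinct identifiers to its nodes. It *avoids* a set $F\subseteq\mathbb N$ if it uses no member of $F$.

With each labeling we associate one run, in which all bits are 0. In round 0, every process takes its initial step. In round $t\ge1$, every process receives the messages sent to it in round $t-1$, ordered by the sender's identifier and then by the order of sending. By induction, what a process $w$ does in rounds $0,\dots,t$ is determined by the labeled ball $B(w,t+1)$.

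A message sent in the initial step of $u$ has *origin* $u$. A message sent on receiving another has the same origin as the one received. We say that $u$ is *$j$-live* if a message with origin $u$ is sent in round $s_j$. In that case such a message is sent in every earlier round too. A message with origin $u$ that is sent in round $t$ is sent from within distance $t$ of $u$. Since $2s_j+1\le3s_j$, whether $u$ is $j$-live is determined by the labeled ball $B(u,3s_j)$.

**Lemma 3.5** *If $G\in\mathcal N$ has diameter greater than $4s_j$, then every labeling of $G$ has a $j$-live node.*

**Proof** Otherwise no message is sent in round $s_j$, so all outputs are made by the end of that round. Let $z$ be the leader. Some node $u$ has $d(u,z)\ge D/2>s_j+1$. Give $z$ a new identifier. The labeled ball $B(u,s_j+1)$ is unchanged, so $u$ still outputs the old identifier, which now belongs to nobody. ∎

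We want a labeling that has, at every level, a live node near every place where there could be one. "Could" must be understood relative to labelings that already have this property at the lower levels. We therefore define four notions together, by induction on $j$, for nodes of members of $\mathcal N$.

- A node $v$ of $H$ is a *$j$-seed* if, for every finite $F\subseteq\mathbb N$, some labeling of $H$ avoids $F$, has no $i$-defects for $i<j$, and makes $v$ $j$-live.
- A node $u$ is a *$j$-site* if $B(u,6s_j)$ and $B(v,6s_j)$ are alike for some $j$-seed $v$ of some member of $\mathcal N$.
- In a given labeling, a node is a *$j$-anchor* if it is $j$-live and there is no $i$-defect with $i<j$ within distance $4s_j$ of it.
- In a given labeling, a *$j$-defect*, or defect of level $j$, is a $j$-site that has no $j$-anchor within distance $11s_j$.

Seeds and sites do not depend on a labeling, and a $j$-seed is an $i$-seed for every $i<j$. Moreover,
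$$\text{whether $x$ is a $j$-defect is determined by the labeled ball }B(x,16s_j).\tag{1}$$
Indeed, it depends on the shape of $B(x,6s_j)$, on which nodes within $11s_j$ of $x$ are $j$-live, and on which nodes within $15s_j$ of $x$ are defects of lower level. By induction, the last of these is determined by balls of radius $s_j$ around the nodes in question.

The key fact is that a defect can be repaired without creating any other. The recursive form of the argument resembles Moser's (2009) proof of the local lemma, although no randomness is involved.

**Lemma 3.6** *Let $L$ be a labeling of $G\in\mathcal N$ that avoids a finite set $F$, and let $u$ be a $j$-defect of $L$. There is a labeling $L'$ that avoids $F$ and agrees with $L$ outside $B(u,8s_j)$, such that $u$ is not a $j$-defect of $L'$ and, for every $k$, every $k$-defect of $L'$ is a $k$-defect of $L$.*

**Proof** We use induction on $j$, and write $s=s_j$. Let $v$ be a $j$-seed of some $H\in\mathcal N$ such that $B(u,6s)$ and $B(v,6s)$ are alike. Choose a labeling of $H$ that has no defects of level below $j$, makes $v$ $j$-live, and avoids both $F$ and the identifiers used by $L$. Copy its labels from $B(v,6s)$ to $B(u,6s)$, keeping $L$ elsewhere. This gives a labeling $L_1$ of $G$ in which $u$ is $j$-live.

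Let $i<j$, so that $16s_i\le s$. By (1), no node within distance $5s$ of $u$ is an $i$-defect of $L_1$. Also by (1), a node at distance more than $7s$ from $u$ is an $i$-defect of $L_1$ only if it is one of $L$. So all new defects of level below $j$ are at distance more than $5s$ and at most $7s$ from $u$.

Remove these new defects one at a time, using the induction hypothesis. Each removal creates no defect, and changes labels only within distance $s/2$ of the defect removed. Let $L'$ be the result. It avoids $F$, agrees with $L$ outside $B(u,8s)$, and agrees with $L_1$ on $B(u,4s)$. Each of its defects of level below $j$ is a defect of the same level in both $L_1$ and $L$. In particular, $u$ is a $j$-anchor of $L'$, and so is not a $j$-defect.

It remains to consider levels $k\ge j$. We show by induction on $k$ that every $k$-anchor $y$ of $L$ is a $k$-anchor of $L'$, which implies that there are no new $k$-defects. Since there are no new defects of level below $k$, we need only check that $y$ is still $k$-live.

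If $k=j$, then $d(y,u)>11s$, because $u$ is a $j$-defect of $L$. If $k>j$, then $d(y,u)>4s_k\ge3s_k+8s$, because $y$ is a $k$-anchor of $L$ and $u$ is a defect of lower level. In both cases $B(y,3s_k)$ is disjoint from $B(u,8s)$, so its labels are unchanged. ∎

**Theorem 3.7** *In the model of Section 2, for every family $\mathcal N$ and every protocol $P$ that solves election for $\mathcal N$, there is a landmark function $\lambda$ such that $M_P(G)\ge\Phi_\lambda(G)/288$ for all $G\in\mathcal N$.*

**Proof** A labeling has only finitely many defects of level below $j$. By repeated use of Lemma 3.6, for every $j$ and every finite $F$, each member of $\mathcal N$ has a labeling that avoids $F$ and has no such defects.

It follows that every $H\in\mathcal N$ of diameter greater than $4s_j$ has a $j$-seed. For suppose not, and for each node $v$ let $F_v$ be a finite set showing that $v$ is not a $j$-seed. Take a labeling that avoids all the sets $F_v$ and has no defects of level below $j$. No node is $j$-live in this labeling, contrary to Lemma 3.5.

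Let $\lambda(H)$ be a $j$-seed for the largest $j$ such that the diameter of $H$ exceeds $4s_j$. If there is no such $j$, choose $\lambda(H)$ arbitrarily. Then $\lambda(H)$ is a $j$-seed for every $j$ such that the diameter of $H$ exceeds $4s_j$.

Now fix $G\in\mathcal N$, and take a labeling with no $j$-defects for any $j$ with $s_j\le D$. Let $\ell_j$ be its number of $j$-live nodes. In its run, at least $\ell_j$ messages are sent in each round $t$ with $s_{j-1}<t\le s_j$. Therefore
$$M_P(G)\ge\frac{15}{16}\sum_j s_j\ell_j.\tag{2}$$

Suppose that $s_{j+1}\le r<s_{j+2}$ and $r\le D$, where $j\ge0$. Let $u$ be an $r$-candidate, with $B(u,r)$ and $B(\lambda(H),r)$ alike. Since $D/2\ge8s_j$, some node of $G$ is at distance exactly $8s_j$ from $u$. The isomorphism of balls shows that $H$ has diameter at least $8s_j$. So $\lambda(H)$ is a $j$-seed, and $u$ is a $j$-site. As $u$ is not a $j$-defect and $r\ge11s_j$, the ball $B(u,r)$ contains a $j$-live node. Hence $N_r\le\ell_j$. Summing over $r$ and using (2),
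$$\sum_{16\le r\le D}N_r\le\sum_j240\,s_j\ell_j\le256\,M_P(G).$$

Finally, every process other than the leader receives a message. Otherwise it would produce its output in its initial step, and that output would be wrong if the leader's bit were flipped. So $M_P(G)\ge n-1\ge n/2$. The terms of $\Phi_\lambda(G)$ with $r<16$ therefore total at most $16n\le32M_P(G)$. ∎

### 3.4 Analysis of particular topologies

Theorems 3.4 and 3.7 combine to give our main result.

**Theorem 3.8** *In the model of Section 2, the following hold with absolute constants.*

*(a) For every family $\mathcal N$ and every protocol $P$ that solves election for $\mathcal N$, there is a landmark function $\lambda$ such that $M_{P_\lambda}(G)=O(M_P(G))$ for all $G\in\mathcal N$ simultaneously.*

*(b) For every topology $G$, the least value of $M_P(G)$ over the protocols that solve election for $\{G\}$ is*
$$\Theta\Big(\min_v\sum_{r=0}^{D}N_r(G,v)\Big),$$
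*where $N_r(G,v)$ is the largest number of pairwise disjoint balls $B(u,r)$ such that $B(u,r)$ and $B(v,r)$ are alike.*

We next consider what can be done with no knowledge of the topology. Let $P^*$ be the protocol of Section 3.1 with every node treated as a candidate at every radius. Let $V(r)$ be the least number of nodes in a ball of radius $r$ in $G$.

**Corollary 3.9** *In the model of Section 2, $P^*$ solves election for the family of all topologies, and*
$$M_{P^*}(G)=O\Big(\sum_{r=0}^{D}\frac{n}{V(r)}\Big)=O\big(n\log(D+1)\big).$$
*If $G$ is vertex-transitive, then every protocol that solves election for $\{G\}$ sends $\Omega\big(\sum_{r=0}^D n/V(r)\big)$ messages in the worst case.*

**Proof** The analysis of Section 3.2 applies to $P^*$, with any node in the role of $\lambda(G)$ and with $N_r$ the largest number of disjoint balls of radius $r$. Clearly $N_r\le n/V(r)$, and $V(r)\ge r+1$ for $r\le D$.

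If $G$ is vertex-transitive, every node is an $r$-candidate for every choice of landmark. The balls of radius $2r$ around the centers of a maximal collection of disjoint $r$-balls cover $G$, so $N_r\ge n/V(2r)$. Since $V$ is nondecreasing, $\sum_{r\le D}n/V(2r)\ge\frac12\sum_{r\le D}n/V(r)$. Now apply Theorem 3.7. ∎

Thus $P^*$ sends $O(n)$ messages on any class of graphs in which $V(r)\ge\varepsilon\min(n,r^{1+\varepsilon})$ for a fixed $\varepsilon>0$. Square grids, hypercubes and graphs with constant vertex expansion are examples. On the $a\times b$ torus with $3\le a\le b$, the sum is $\Theta(ab+b\log(b/a))$, which interpolates between the classical bounds for square tori and for rings.

On vertex-transitive graphs, then, knowing the topology saves at most a constant factor. One might hope for a protocol that is best on every graph, at least among the protocols that work on all graphs. There is none, so the dependence of $\lambda$ on $P$ in Theorem 3.8(a) cannot be removed.

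**Proposition 3.10** *In the model of Section 2, let $P$ solve election for the family of all topologies. There are arbitrarily large topologies $G$ such that $M_P(G)=\Omega(n\log n)$, while $M_{P'}(G)=O(n\log\log n)$ for some protocol $P'$, depending on $G$, that also solves election for all topologies.*

**Proof** For a cyclic binary word $w$, let $G_w$ be the ring with one node for each position of $w$ and a leaf attached wherever the letter is 1. Let $\lambda$ be given by Theorem 3.7 for $P$. We first use an averaging argument in the style of Pachl, Korach, and Rotem (1984).

Fix $r\ge1$, and call a position *marked* if its ring node or its leaf is an $r$-candidate. In words of length at least $2r+2$, this depends only on the $2r+1$ letters centered at the position. Every word of length $4r+2$ has a marked position, since its graph has a landmark. So in a uniformly random word of that length, a given interval of $2r+1$ positions contains a marked one with probability at least $1/2$. This event depends on only $4r+1$ consecutive letters, so it has the same probability in any longer random word.

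Let $w$ be random of large length $\ell$. Choose $\lfloor\ell/(4r+2)\rfloor$ such intervals, separated by gaps of at least $2r+1$ positions. Candidates in different intervals have disjoint $r$-balls, so the expectation of $N_r$ is at least $\frac12\lfloor\ell/(4r+2)\rfloor$. The expectation of $\Phi_\lambda(G_w)$ is therefore $\Omega(\ell\log\ell)$.

Let $k=\lceil10\log_2\ell\rceil$. There are $2\ell$ ways of reading $k$ consecutive letters of $w$, counting both directions. Any two give the same word with probability at most $2^{-(k-1)/2}$, so with probability $1-o(1)$ all of them differ. Since $\Phi_\lambda(G_w)=O(\ell\log\ell)$ always, we can fix a $w$ for which they all differ and $\Phi_\lambda(G_w)=\Omega(\ell\log\ell)$. Let $G=G_w$, and fix a ring node $v$ of $G$.

We claim that every topology $H$ has a node whose $k$-ball either is like $B(v,k)$ or is like no $k$-ball of $G$. Suppose that every $k$-ball of $H$ is like one of $G$. Then each node of degree at least 2 has exactly two such neighbors and at most one leaf, and no $k$-ball contains a cycle. So $H=G_x$ for a word $x$ of length at least $2k+2$. In $G$ and $H$, the $k$-ball of a ring node determines, and is determined by, the $2k-1$ letters centered there, up to reversal. Each such window of $x$ thus occurs in $w$. Consecutive windows overlap in at least $k$ letters, so they occur at consecutive positions of $w$, read in the same direction. Going around $x$ repeatedly, we reach the window centered at $v$. This proves the claim.

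Let $\lambda'(H)$ be a node as in the claim. For $r\ge k$, the only $r$-candidate of $G$ under $\lambda'$ is $v$. Hence
$$\Phi_{\lambda'}(G)\le\sum_{r<k}\frac{n}{r+1}+D=O(n\log\log n),$$
and we can take $P'=P_{\lambda'}$. ∎

Finally, consider the more traditional KT₀ version of the model. A process initially knows only its identifier, its bit and its number of links, which are numbered arbitrarily. An arbitrary nonempty set of processes start spontaneously, and the others start when they first receive a message. Everything else is as in Section 2.

**Corollary 3.11** *In the KT₀ model, Theorem 3.4 holds with the bound $O(m+\Phi_\lambda(G))$, and Theorem 3.7 holds as stated. The two bounds therefore match on every family with $m=O(n)$. For the family of all topologies, the lower bound is $\Omega(m+\Phi_\lambda(G))$, so they match there too.*

**Proof** Each process, on starting, sends its identifier on all its links. It begins $P_\lambda$ once it has heard from all its neighbors, storing other messages until then. This costs $2m$ extra messages. Conversely, a KT₀ protocol can be run in the model of Section 2 by numbering links in the order of the neighbors' identifiers, so Theorem 3.7 applies to it. For the second sentence, recall that $\Phi_\lambda(G)\ge n$.

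For the last claim, the standard edge-crossing argument (see Kutten et al. 2015) shows that $M_P(G)\ge m$. Suppose not, and take two runs on $G$ in which all processes start spontaneously and the sets of identifiers are disjoint. Each run leaves some edge unused. That edge is not a bridge, since the leader's bit must cross every bridge. Cut the two unused edges and reconnect them crosswise. Replaying both runs on the resulting connected graph elects two leaders. ∎

## 4 Discussion

We began with the principle that a process should stop when it knows that the goal will be reached without it. For leader election in our model, two simple reasons for stopping turn out to be enough: the landmark is not nearby, or another contender has taken over the neighborhood. We do not claim that $P_\lambda$ implements a counterfactual program in the technical sense of Halpern and Moses, since these reasons are sufficient for stopping but not necessary. However, Theorem 3.8 applies to every correct deterministic protocol, including any that implements such a program. Subtler tests can gain at most a constant factor over a suitable choice of landmarks. Since the winning token learns the whole network, the upper bounds also apply to computing any function of it.

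The results have limits. Our protocol sends maps of parts of the network, its constants are large, and we have not considered time. For an infinite family the candidate test need not be computable, although it is for a finite family, and $P^*$ uses no such test. Some use of long messages is unavoidable on dense graphs, at least for protocols that only compare identifiers (Awerbuch et al. 1990). We do not know whether $O(m+\Phi_\lambda)$ messages of logarithmic length suffice.

The lower bound uses determinism and an unlimited supply of identifiers. The second assumption is harmless for protocols that only compare identifiers, but it would be good to know whether a polynomial range suffices in general. It is also open whether the same parameter governs the expected cost of randomized protocols that never err. Finally, when delays are bounded, silence carries information, as it does in the bit-transmission problem. Our lower bound does not apply in that setting, and a different characterization would be needed.
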